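# A Sharp Fourth-Root Law for Marginal Screening of Conditionally Independent Binary Features

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Guan found empirically that weighted mean squared deviation (WMSD) screening gives a larger AUC than the Chi-square statistic and mutual information when few binary features are kept. We determine how far any marginal score can improve on WMSD in the worst case, for binary features that are independent given the class. The loss of a score at size $d$ is the largest factor by which its top $d$ features can fall short of the best $d$ features in attainable $\mathrm{AUC}-1/2$. The loss of WMSD is exactly $\beta_d=4^d/\{2\binom{2d}{d}\}\sim\sqrt{\pi d}/2$, and the other two losses are infinite. For every score, the losses at sizes $k$ and $l$ have product at least $\beta_l/\beta_k$. Hence every score has loss at least $\sqrt{\beta_K}\sim(\pi K/4)^{1/4}$ at some size up to $K$. An explicit score has loss at most $\sqrt{\beta_K}+5$ at all these sizes. It belongs to a one-parameter family that matches any given score within a factor $4.22$ at all sizes simultaneously. The lower bound extends to arbitrary marginal statistics at every sample size.

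**Keywords:** AUC; Chi-square statistic; feature screening; minimax lower bound; naive Bayes; weighted mean squared deviation

## 1. Introduction

Marginal screening gives each feature a score and keeps the features with the largest scores [1]. For binary features and two classes, Wang and Guan [2] introduced the WMSD score and proved that it separates relevant from irrelevant features when $\log p=o(n)$, under fixed bounds on frequencies and signal strength. Their procedure first ranks the features and afterwards chooses a model size from a range. On text data, WMSD gave a clearly larger area under the ROC curve (AUC) than the Chi-square statistic and mutual information for fewer than 50 words. The advantage disappeared for larger models.

Screening consistency does not explain this observation, because it says nothing about the order of the relevant features among themselves. This article asks how good that order is, and whether another score could be good over the whole range of sizes. We work in the multivariate Bernoulli model used in the simulations of [2]. Over the sizes $1,\dots,K$, the worst-case loss of WMSD can be reduced to its square root, up to an additive constant, and no further.

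It is classical that the individually best features need not form the best subset [3]. Three lines of quantitative work are closest to ours.

- Kleinberg and Raghu [4] and Sekar, Vojnović and Yun [5] obtained constant-factor guarantees for selecting teams by individual scores. Their scores depend on the team size. We borrow from [5] the device of evaluating independent copies of one item.
- Chen et al. [6] expressed the optimal AUC as a total variation distance and proved, by a Fourier argument, that it is submodular under conditional independence. The greedy ordering, which is not given by a marginal score, therefore loses at most $e/(e-1)$ at every size [7].
- Kontorovich [8] showed that marginal total variation distances determine the distance between $d$-fold products up to a factor of order $\sqrt d$, and no better. His inequality implies that the loss of WMSD is $O(\sqrt d)$. His example contrasts rare and balanced coordinates, as ours does.

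To our knowledge, the exact loss of WMSD, the trade-off between sizes for arbitrary scores, and the resulting minimax law are new. They show that a polynomial loss is unavoidable when a ranking must be both marginal and common to all sizes.

Section 2.1 computes the loss of WMSD, and Section 2.2 gives the lower bound. Section 2.3 constructs matching scores, and Section 2.4 treats estimated scores. Section 3 evaluates the formulas numerically, and Section 4 concludes. All proofs are in the appendices.

## 2. Methodology

### 2.1. The Worst-Case Loss of WMSD

Let $Y\in\{0,1\}$ have fixed class probabilities $\pi_1,\pi_0>0$. The symbol $\pi$ without a subscript is the usual constant. Throughout, $X_1,\dots,X_p\in\{0,1\}$ are independent given $Y$. The *type* of feature $j$ is $(\theta_{1j},\theta_{0j})\in(0,1)^2$, where $\theta_{cj}=P(X_j=1\mid Y=c)$. The feature is *relevant* if $\delta_j=|\theta_{1j}-\theta_{0j}|>0$. A *model* is a finite list of types, at least one of them relevant. We drop the index $j$ when discussing one type.

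For $S\subseteq\{1,\dots,p\}$, let $\mathrm{AUC}(S)$ be the largest AUC of a real function of $(X_j)_{j\in S}$, with ties counted as one half. It is attained by naive Bayes with the true parameters. Put
$$G(S)=2\,\mathrm{AUC}(S)-1,\qquad G_d^*=\max_{|S|=d}G(S).$$

A *score* is any function $s:(0,1)^2\to\mathbb R$. Let $\mathcal M_d(s)$ consist of the $d$ features whose types have the largest scores, with ties resolved in favor of the smaller index. The *loss* of $s$ at size $d$ is
$$L_d(s)=\sup\frac{G_d^*}{G(\mathcal M_d(s))}\in[1,\infty],\tag{1}$$
where the supremum is over all models with $p\ge d$.

The population WMSD score is $\omega=\pi_1\pi_0\delta^2$. The Chi-square score is $\chi^2=\omega/\{\theta(1-\theta)\}$, where $\theta=\pi_1\theta_1+\pi_0\theta_0$. The score $\mathrm{MI}$ is the mutual information between the feature and $Y$. Define
$$\beta_d=\frac{4^d}{2\binom{2d}{d}},\qquad \kappa_d=\frac{4\beta_d^2}{\pi d}.\tag{2}$$
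Thus $\beta_1=1$, $\beta_2=4/3$ and $\beta_3=8/5$. The sequence $\kappa_d$ decreases from $4/\pi$ to $1$.

**Theorem 1.** *For every $d\ge1$:*

1. *In every model with $p\ge d$, $\;1-G(\mathcal M_d(\omega))\le(1-G_d^*)^{1/\beta_d}$.*
2. *$L_d(\omega)=\beta_d$, whereas $L_d(\chi^2)=L_d(\mathrm{MI})=\infty$.*

For example, the two best WMSD features always retain three quarters of the gain of the best pair, and this fraction cannot be raised. Theorem 1 is a worst-case counterpart of the empirical finding in [2].

### 2.2. A Lower Bound for Every Marginal Score

The gain from weak features with frequencies near $1/2$ grows like the square root of their number. The gain from sufficiently rare features grows almost linearly. A score must compare the two kinds without knowing how many features will be kept.

**Theorem 2.** *For every score $s$ and all $k,l\ge1$,*
$$L_k(s)\,L_l(s)\ge\beta_l/\beta_k.\tag{3}$$

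No continuity or monotonicity of $s$ is assumed. Enlarging the class of models can only increase (1), so the bound also holds when dependent features are allowed.

WMSD gives equality in (3) for $k=1$ and every $l$. Consequently, a score whose loss is smaller than that of WMSD by a factor $r$ at any size has loss at least $r$ at size one.

### 2.3. Scores between the Chi-Square Statistic and WMSD

For $\lambda>0$, define
$$s_\lambda=\frac{\delta^2}{w+\lambda},\qquad w=\Big\{\sqrt{\theta_1(1-\theta_0)}+\sqrt{\theta_0(1-\theta_1)}\Big\}^2.\tag{4}$$
When $\theta_1=\theta_0=\theta$, we have $w=4\theta(1-\theta)$. The limit $\lambda\to0$ is thus a Hellinger version of the Chi-square score, while $\lambda s_\lambda\to\delta^2$ as $\lambda\to\infty$. Adding a constant to a denominator is a familiar way to control sampling noise [9]. Here it is useful even when the parameters are known.

Put $\Lambda_1(\lambda)=\sqrt{1+1/\lambda}$ and, for $d\ge2$,
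$$\Lambda_d(\lambda)=1+\sqrt{1+y^2}\,\Big(1+\frac{\kappa_d}{y}\Big),\qquad y=\beta_d\sqrt\lambda.\tag{5}$$

**Theorem 3.**

1. *For $0<\lambda\le1$ and $d\ge1$, $\;L_d(s_\lambda)\le\Lambda_d(\lambda)$.*
2. *For every score $s$ there is a single $\lambda\in(0,1]$ such that $L_d(s_\lambda)\le4.22\,L_d(s)$ for all $d\ge1$.*

Up to a universal factor in the loss, designing a marginal score therefore amounts to choosing one number. For the minimax problem, the family (4) also gives the correct leading constant. Let $L_d^\epsilon$ be defined as in (1), with all types restricted to $[\epsilon,1-\epsilon]^2$. This is the frequency condition of [2], without its condition on signal strength.

**Theorem 4.**

1. *For every $K\ge1$,*
$$\sqrt{\beta_K}\ \le\ \inf_s\max_{1\le d\le K}L_d(s)\ \le\ \sqrt{\beta_K}+5 .$$
*The upper bound holds for $s_\lambda$ with $\lambda=1/\beta_K$.*

2. *For $2\le k\le K$,*
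$$\sqrt{\beta_K/\beta_k}\ \le\ \inf_s\max_{k\le d\le K}L_d(s)\ \le\ \sqrt{\kappa_k\beta_K/\beta_k}+5 .$$
*The upper bound holds for $s_\lambda$ with $\lambda=\kappa_k/(\beta_k\beta_K)$.*

3. *For $0<\epsilon<1/2$ and $R=\{4\epsilon(1-\epsilon)\}^{-1/4}$,*
$$R\ \le\ \inf_s\sup_{d\ge1}L_d^\epsilon(s)\ \le\ R+5 .$$
*The upper bound holds for $s_\lambda$ with $\lambda=R^{-2}$. Each of $\omega$, $\chi^2$ and $\mathrm{MI}$ has $\sup_dL_d^\epsilon\ge R^2$.*

The minimax loss in part 1 is $(\pi K/4)^{1/4}+O(1)$. In part 2, it is asymptotic to $(K/k)^{1/4}$ when $k\to\infty$ and $K/k\to\infty$.

### 2.4. Estimated Scores

Now take $n$ independent observations and condition on their labels. A *marginal statistic* is any function $T:\{0,1\}^n\to\mathbb R$, applied to the column of observations of each feature. It may depend on $n$, $p$ and the labels. Write $\widehat{\mathcal M}_d$ for its top $d$ features, with the same rule for ties as before.

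**Theorem 5.** *Let $0<\eta<1$.*

1. *Let $k<l$, and let $r,r'>0$ satisfy $rr'<\beta_l/\beta_k$. There are two lists of relevant types, depending only on $k,l,r,r',\eta$, with the following property. Append irrelevant features to reach any common dimension $p$. Then, for every $n$, all labels and every marginal statistic, at least one of the following holds:*
   - *in the first model, $P\{G_k^*>r\,G(\widehat{\mathcal M}_k)\}\ge1-\eta$;*
   - *in the second model, $P\{G_l^*>r'\,G(\widehat{\mathcal M}_l)\}\ge1-\eta$.*

2. *Let $0<\lambda\le1$, and let $T$ be (4) evaluated at the within-class sample proportions. Let $n_*\ge1$ be the size of the smaller class. In every model, with probability at least $1-\eta$,*
$$G(\widehat{\mathcal M}_d)\ \ge\ \frac{G_d^*}{\Lambda_d(\lambda)}-10\sqrt{\frac{d\log(4p/\eta)}{n_*}}\qquad\text{for all }d\le p .$$

If the appended features have type $(1/2,1/2)$, both models in part 1 satisfy all the parameter conditions of Theorem 1 of [2] for some fixed $\epsilon$. The obstruction thus persists when WMSD recovers the relevant set consistently. Part 2 needs no lower bound on frequencies or signals. Like the other results, it concerns the AUC attainable from the selected features and does not include the error of fitting a classifier to them.

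## 3. Numerical Studies

The numbers in this section are evaluations of formulas rather than simulations. Table 1 compares WMSD with the bounds of Theorem 4(1). For small $K$, the additive constant dominates the upper bound.

**Table 1.** Largest loss over the sizes $1,\dots,K$.

| $K$ | 10 | 100 | 1000 | 10,000 |
|---|---|---|---|---|
| Chi-square, MI | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| WMSD (exact) | 2.8 | 8.9 | 28.0 | 88.6 |
| Upper bound for $s_{1/\beta_K}$ | 6.7 | 8.0 | 10.3 | 14.4 |
| Lower bound for every score | 1.7 | 3.0 | 5.3 | 9.4 |

The extremal examples in the proofs have weak signals, but the conflict also occurs at moderate AUC. Consider a common word of type $(0.515,0.485)$ and a rare word of type $(0.0121,0.0001)$. One word gives $G=0.030$ and $G=0.012$, respectively. By (A2) below, one hundred words of the same type give $G\approx0.33$ and $G\approx0.70$, that is, AUC values of about $0.66$ and $0.85$.

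Every score therefore loses a factor $2.5$ at size 1 or a factor above $2$ at size 100. With balanced classes, the Chi-square score suffers the first loss and WMSD the second.

## 4. Conclusions

For conditionally independent binary features, WMSD is an exact endpoint of a trade-off that binds all marginal scores. Its largest loss over the sizes $1,\dots,K$ is $\beta_K$, and the smallest achievable value lies between $\sqrt{\beta_K}$ and $\sqrt{\beta_K}+5$.

Three questions are not settled here. The first is the best constant in (3) for a fixed $k\ge2$. The second is the corresponding law for more than two classes. The third is whether the scores (4) help on real text, where words are dependent and the worst case may be atypical.

## Appendix A. Proofs of the Theorems

Write $\theta_c=\sin^2x_c$ with $x_c\in(0,\pi/2)$. Put $q_+=\theta_1(1-\theta_0)$, $q_-=\theta_0(1-\theta_1)$ and $\ell=\log(q_+/q_-)$. Then
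$$w=(\sqrt{q_+}+\sqrt{q_-})^2=\sin^2(x_1+x_0),\qquad h:=(\sqrt{q_+}-\sqrt{q_-})^2=\sin^2(x_1-x_0).$$
In particular, $0\le h<w\le1$ and $\delta^2=hw$. Let $Z$ be standard Cauchy and let $\Phi$ be uniform on $(0,\pi)$. Define
$$\varphi(t)=h+(w-h)\sin^2(\ell t/4)\in[h,1],$$
$$e_m(w)=E(1-w\sin^2\Phi)^m,\qquad a_d(w)=\sum_{m=0}^{d-1}e_m(w).$$
Let $g_d$ be the value of $G$ for $d$ features of one type, with $g_0=0$. The following four lemmas are proved in Appendix B.

**Lemma A1.** *We have $G(\{j\})=\delta_j$, and $1-G(S\cup S')\ge\{1-G(S)\}\{1-G(S')\}$ for disjoint $S,S'$. Moreover,*
$$1-G(S)=E\prod_{j\in S}\{1-\varphi_j(Z)\}.\tag{A1}$$
*In particular, $G$ is monotone, is less than one, and is unaffected by irrelevant features.*

**Lemma A2.** *For every type,*
$$g_d=\delta\sum_{m=0}^{d-1}E\{1-h-(w-h)\sin^2\Phi\}^m.\tag{A2}$$
*For every set $S$ of size $d$,*
$$1-G(S)\le\prod_{j\in S}(1-\delta_j)^{a_d(w_j)/d}.\tag{A3}$$

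**Lemma A3.** *The sequence $\beta_d$ increases, $\kappa_d$ decreases from $4/\pi$ to $1$, and $\kappa_d\le1+1/(\pi d)$. The function $a_d$ is continuous and nonincreasing on $[0,1]$, with $a_d(0)=d$, $a_d(1)=d/\beta_d$ and*
$$a_d(w)\ge\frac{d}{1+\sqrt{\pi dw/4}}.\tag{A4}$$

**Lemma A4.** *Let $\tau\ge0$ and $|S|\le d$, and suppose that $s_\lambda\le\tau^2$ on $S$. Then $G(S)\le\tau U$, where $U=d\sqrt\lambda+4\beta_d/\pi$. If also $w_j\ge w_*>0$ on $S$, then $G(S)\le\tau U'$, where $U'=(4\beta_d/\pi)\sqrt{1+\lambda/w_*}$.*

### A.1. Proof of Theorem 2

For $k\ge l$, the right side of (3) is at most one, so let $k<l$. Fix $b\in(0,1/2)$ and put
$$w_b=4b(1-b),\qquad Q_d(b)=a_d(w_b)/a_d(1).$$
For $\xi>0$ and small $t>0$, the types
$$A=(1/2+t,\ 1/2),\qquad B=(b+\xi t,\ b)$$
lie in $[b,1-b]^2$. By (A2),
$$g_d(B)/g_d(A)\to\xi\,Q_d(b)\qquad(t\to0).\tag{A5}$$

Let $r,r'>0$ satisfy $rr'<Q_l(b)/Q_k(b)$. Choose $\xi$ with $r'/Q_l(b)<\xi<1/\{rQ_k(b)\}$. For small $t$,
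$$g_k(A)>r\,g_k(B),\qquad g_l(B)>r'\,g_l(A).\tag{A6}$$
If $s(B)\ge s(A)$, the model with $l$ copies of $B$ followed by $l$ copies of $A$ shows that $L_k^b(s)>r$. Otherwise, the same model shows that $L_l^b(s)>r'$. It follows that
$$L_k^b(s)\,L_l^b(s)\ge Q_l(b)/Q_k(b),\tag{A7}$$
since otherwise we could take $r=L_k^b(s)$ and $r'=L_l^b(s)$. Finally, $L_d\ge L_d^b$, and $Q_d(b)\to\beta_d$ as $b\to0$ by Lemma A3. ∎

### A.2. Proof of Theorem 1

Let $S^*$ attain $G_d^*$. The set $\mathcal M=\mathcal M_d(\omega)$ contains the $d$ largest $\delta_j$, and $a_d(w_j)/d\ge1/\beta_d$. By (A3) and Lemma A1,
$$1-G(\mathcal M)\le\prod_{j\in\mathcal M}(1-\delta_j)^{1/\beta_d}\le\prod_{j\in S^*}(1-\delta_j)^{1/\beta_d}\le(1-G_d^*)^{1/\beta_d}.$$
This is part 1. The last expression is at most $1-G_d^*/\beta_d$, so $L_d(\omega)\le\beta_d$. In particular, $L_1(\omega)=1$, and Theorem 2 gives $L_d(\omega)\ge\beta_d$.

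For the type $(u+\delta,u)$ with $u$ fixed and $\delta\to0$, Taylor expansion gives
$$\chi^2\sim2\,\mathrm{MI}\sim\frac{\pi_1\pi_0\delta^2}{u(1-u)}.$$
Hence, if $\xi>\sqrt{w_b}$, both scores prefer $B$ to $A$ for small $t$. By (A5), both satisfy
$$L_d^b\ge\frac1{\sqrt{w_b}\,Q_d(b)}.\tag{A8}$$
The right side tends to infinity as $b\to0$. ∎

### A.3. Proof of Theorem 3

We prove a version of part 1 that allows errors in the ranking. Let $\sigma_j$ be the square root of the score $s_\lambda$ of feature $j$. Suppose that $|\mathcal M|=d$, $\zeta\ge0$, and $\sigma_j\le\sigma_i+\zeta$ whenever $i\in\mathcal M$ and $j\notin\mathcal M$. We claim that
$$G(\mathcal M)\ge G_d^*/\Lambda_d(\lambda)-2\zeta\sqrt{d/\pi}.\tag{A9}$$
Part 1 is the case $\zeta=0$. Put $\tau=\min_{i\in\mathcal M}\sigma_i$ and $G=G(\mathcal M)$.

If $d=1$, then $G\ge\tau\sqrt\lambda$ and $G_1^*\le(\tau+\zeta)\sqrt{1+\lambda}$. Thus $G\ge G_1^*/\Lambda_1(\lambda)-\zeta\sqrt\lambda$, which gives (A9) because $\lambda\le1$.

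Let $d\ge2$. The Cauchy–Schwarz inequality gives
$$1+\sqrt{\pi dw/4}\le\sqrt{\lambda+w}\,\sqrt{1/\lambda+\pi d/4}.$$
Together with (A4), this yields
$$\sqrt{w+\lambda}\;a_d(w)\ge V:=\frac{d}{\sqrt{1/\lambda+\pi d/4}}.$$
Since $\delta_j\ge\tau\sqrt{w_j+\lambda}$ on $\mathcal M$, inequality (A3) implies $-\log(1-G)\ge\tau V$. Apply Lemma A4 to $S^*\setminus\mathcal M$, where $S^*$ attains $G_d^*$. Using Lemma A1 and $-(1-G)\log(1-G)\le G$, we obtain
$$G_d^*\le G+(1-G)\,G(S^*\setminus\mathcal M)\le G+(1-G)(\tau+\zeta)U\le(1+U/V)\,G+\zeta U.\tag{A10}$$
Hence $G\ge G_d^*/(1+U/V)-\zeta V$, and $V\le2\sqrt{d/\pi}$. With $y=\beta_d\sqrt\lambda$,
$$\frac{d\sqrt\lambda}{V}=\sqrt{1+y^2/\kappa_d}\le\sqrt{1+y^2},\qquad\frac{4\beta_d/\pi}{d\sqrt\lambda}=\frac{\kappa_d}{y}.\tag{A11}$$
Therefore $1+U/V\le\Lambda_d(\lambda)$, which proves (A9).

For part 2, let $\mu=\sup_k1/\{\beta_kL_k(s)\}\in[0,1]$. If $\mu=0$, every loss of $s$ is infinite and any $\lambda$ works. Otherwise take $\lambda=\mu^2$, so that $y=\mu\beta_d$. The definition of $\mu$ gives $L_d(s)\ge1/y$. Theorem 2 with $l=d$, optimized over $k$, gives $L_d(s)\ge y$. On the other hand, for every $d\ge1$,
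$$\Lambda_d(\lambda)\le\{1+\sqrt2\,(1+4/\pi)\}\max(y,1/y)\le4.22\max(y,1/y).$$
This proves part 2. ∎

### A.4. Proof of Theorem 4

The lower bounds in parts 1 and 2 follow from (3) at the two ends of the range.

For the upper bounds, let $d\ge2$. Since $\sqrt{1+y^2}\le1+y$, we have $\Lambda_d\le2+\kappa_d+y+\kappa_d/y$. The smaller of the last two terms is at most $\sqrt{\kappa_d}$, and $2+4/\pi+2/\sqrt\pi<5$. Thus
$$\Lambda_d(\lambda)\le5+\max\Big\{\beta_d\sqrt\lambda,\ \frac{\kappa_d}{\beta_d\sqrt\lambda}\Big\}.\tag{A12}$$
Also, $\kappa_d/\beta_d$ decreases, and $\kappa_2/\beta_2=8/(3\pi)<1$.

*Part 1.* With $\lambda=1/\beta_K$, both terms in the maximum are at most $\sqrt{\beta_K}$ for $2\le d\le K$. Moreover, $\Lambda_1=\sqrt{1+\beta_K}\le\sqrt{\beta_K}+1$.

*Part 2.* Here $\lambda\le\kappa_k/\beta_k^2=4/(\pi k)<1$. Both terms in the maximum are at most $\sqrt{\kappa_k\beta_K/\beta_k}$ for $k\le d\le K$.

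*Part 3.* We have $w_\epsilon=R^{-4}$ and $Q_1(\epsilon)=1$. By Lemma A3,
$$Q_l(\epsilon)\ge\frac{\beta_l}{1+\sqrt{\pi lw_\epsilon/4}}\to R^2\qquad(l\to\infty).$$
Now (A7) with $k=1$ gives $\sup_dL_d^\epsilon(s)\ge R$ for every $s$. It also gives $\sup_dL_d^\epsilon(\omega)\ge R^2$, because $L_1^\epsilon(\omega)=1$. For $\chi^2$ and $\mathrm{MI}$, use (A8) with $d=1$.

For the upper bound, take $\lambda=R^{-2}$, so that $y=\beta_d/R$. We have $\Lambda_1\le R+1$. If $d\ge2$ and $y\le R$, then (A12) gives $\Lambda_d\le R+5$.

It remains to treat $y>R$. In this case $d\ge\beta_d^2>R^4$, so $\kappa_d\le1+R^{-2}$. Every type in $[\epsilon,1-\epsilon]^2$ has $w=\sin^2(x_1+x_0)\ge w_\epsilon$. Hence (A10), with $\zeta=0$, holds with $U'=(4\beta_d/\pi)\sqrt{1+R^2}$ in place of $U$. By (A11),
$$L_d^\epsilon(s_\lambda)\le1+\sqrt{1+R^2}\;\kappa_d\sqrt{1+y^{-2}}\le1+R(1+R^{-2})^2\le R+4,$$
where the last step uses $R\ge1$. ∎

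### A.5. Proof of Theorem 5

*Part 1.* Take $b$ small enough that $rr'<Q_l(b)/Q_k(b)$, and fix types $A,B$ satisfying (A6). Put $\gamma=\eta/(2l)$, and choose $N$ with $P\{\mathrm{Bin}(N,\gamma)<l\}\le\eta/2$. The first list consists of $N$ copies of $B$ followed by $l$ copies of $A$. The second consists of $N$ copies of $A$ followed by $l$ copies of $B$.

Given the labels, the statistics of different features are independent, and the law of each depends only on its type. For $f\in\{A,B\}$, let $t_f$ be the smallest $t$ with $P_f(T>t)\le\gamma$. Then $P_f(T\ge t_f)\ge\gamma$.

Suppose that $t_B\ge t_A$, and consider the first model. With probability at least $1-l\gamma-\eta/2=1-\eta$, all copies of $A$ have $T\le t_B$ and at least $l$ copies of $B$ have $T\ge t_B$. On this event, no copy of $A$ is among the top $l$ features. Therefore
$$r\,G(\widehat{\mathcal M}_k)\le r\,g_k(B)<g_k(A)\le G_k^*.$$
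If $t_A>t_B$, the same argument in the second model gives $r'G(\widehat{\mathcal M}_l)\le r'g_l(A)<g_l(B)\le G_l^*$ with probability at least $1-\eta$.

*Part 2.* Let $\hat\theta=\sin^2\hat x$ be the proportion of successes in $m$ trials with success probability $\theta=\sin^2x$. The Chernoff–Hoeffding bound [10] states that $P(\hat\theta\ge u)\le e^{-m\,\mathrm{KL}(u\|\theta)}$ for $u\ge\theta$, and likewise for the lower tail. By Jensen's inequality,
$$\mathrm{KL}(\sin^2x'\,\|\sin^2x)\ge-2\log\cos(x'-x)\ge(x'-x)^2.$$
Thus $P(|\hat x-x|>\Delta)\le2e^{-m\Delta^2}$. With $\Delta^2=\log(4p/\eta)/n_*$, all $2p$ angles are estimated within $\Delta$ with probability at least $1-\eta$.

On $[0,\pi/2]^2$, we have $\sqrt{s_\lambda}=|F|$, where
$$F(x_1,x_0)=\sin(x_1-x_0)\,H(x_1+x_0),\qquad H(v)=\frac{\sin v}{\sqrt{\sin^2v+\lambda}}.$$
Here $|H|\le1$, $|H'(v)|\le(\sin^2v+\lambda)^{-1/2}$ and $|\sin(x_1-x_0)|\le\sin(x_1+x_0)$. Both partial derivatives of $F$ are therefore at most $2$ in absolute value. On the event above, every $\sigma_j$ is estimated within $4\Delta$. Apply (A9) with $\zeta=8\Delta$, and note that $16/\sqrt\pi<10$. ∎

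## Appendix B. Derivations of the Lemmas

### B.1. Proof of Lemma A1

Identity (A13) below is from [6]. The Cauchy representation of the minimum is standard in the theory of homogeneous kernels [11]. We include both arguments for completeness.

Let $P_c$ be the law of $(X_j)_{j\in S}$ in class $c$. For a real function $f$, twice its AUC minus one equals
$$\frac12\sum_{z,z'}\{P_1(z)P_0(z')-P_0(z)P_1(z')\}\operatorname{sgn}\{f(z)-f(z')\}.$$
The choice $f=P_1/P_0$ maximizes every term. Hence
$$1-G(S)=\sum_{z,z'}\min\{P_1(z)P_0(z'),\,P_0(z)P_1(z')\}.\tag{A13}$$
For one feature, this gives $G=|q_+-q_-|=\delta$. The inequality for disjoint sets follows from $\min(uu',vv')\ge\min(u,v)\min(u',v')$.

For $u,v>0$,
$$\min(u,v)=\sqrt{uv}\,e^{-|\log(u/v)|/2}=E\,u^{(1+\mathrm iZ)/2}v^{(1-\mathrm iZ)/2}.$$
Substituting in (A13) gives
$$1-G(S)=E\,\Big|\sum_zP_1(z)^{(1+\mathrm iZ)/2}P_0(z)^{(1-\mathrm iZ)/2}\Big|^2.$$
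The sum factorizes over the features. Put $\alpha=\sqrt{\theta_1\theta_0}$ and $\alpha'=\sqrt{(1-\theta_1)(1-\theta_0)}$. Then $(\alpha+\alpha')^2=1-h$ and $4\alpha\alpha'=w-h$, so
$$|\alpha e^{2\mathrm iv}+\alpha'|^2=1-h-(w-h)\sin^2v.\tag{A14}$$
Each feature contributes this factor with $v=\ell Z/4$, which proves (A1). ∎

### B.2. Proof of Lemma A2

Identity (A2) is trivial when $\delta=0$. Otherwise, we may assume $\theta_1>\theta_0$ by symmetry. The likelihood ratio of $m$ copies increases with their sum. Thus $g_m=E\operatorname{sgn}W_m$, where $W_m$ is the difference of independent $\mathrm{Bin}(m,\theta_1)$ and $\mathrm{Bin}(m,\theta_0)$ variables.

The sequence $W_m$ is a random walk with steps $+1$, $-1$ and $0$, the first two having probabilities $q_+$ and $q_-$. Hence
$$g_{m+1}-g_m=\delta P(W_m=0)+q_+P(W_m=-1)-q_-P(W_m=1).$$
Negating all steps of a path shows that the last two terms cancel. By Parseval's identity and (A14),
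$$u_m:=P(W_m=0)=\sum_{i=0}^m\binom mi^2\alpha^{2i}(\alpha')^{2(m-i)}=E\{1-h-(w-h)\sin^2\Phi\}^m.$$
This proves (A2).

Since $w-h\le w(1-h)$, we have $u_m\ge(1-h)^me_m(w)$. Since $\varphi\ge h$ and $E\varphi(Z)=\delta$, identity (A1) gives $1-g_{m+1}\le(1-h)^m(1-\delta)$. The factors $(1-h)^m$ cancel in the ratio, so
$$\frac{1-g_m}{1-g_{m+1}}=1+\frac{\delta u_m}{1-g_{m+1}}\ge1+e_m(w)\frac{\delta}{1-\delta}\ge(1-\delta)^{-e_m(w)}.$$
The last step is Bernoulli's inequality with exponent $e_m(w)\in[0,1]$. Multiplying over $m<d$ gives $1-g_d\le(1-\delta)^{a_d(w)}$, which also holds for $\delta=0$.

Finally, Hölder's inequality in (A1) gives
$$1-G(S)\le\prod_{j\in S}\big[E\{1-\varphi_j(Z)\}^d\big]^{1/d}.$$
The $j$th expectation equals $1-g_d$ for the type of feature $j$, and (A3) follows. ∎

### B.3. Proof of Lemma A3

Let $c_m=4^{-m}\binom{2m}{m}=E\cos^{2m}\Phi$, so that $\beta_d=1/(2c_d)$ and $\kappa_d=1/(\pi dc_d^2)$. The recursion $2(m+1)c_{m+1}=(2m+1)c_m$ shows that $\beta_d$ increases. It also gives
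$$a_d(1)=\sum_{m<d}c_m=2dc_d=\frac d{\beta_d},\qquad\frac{\kappa_{d+1}}{\kappa_d}=\frac{4d(d+1)}{(2d+1)^2}<1.$$
Stirling's formula gives $\kappa_d\to1$. The continuity and monotonicity of $a_d$, and the value $a_d(0)=d$, are immediate.

Put $z_m=(1+\pi m)c_m^2$. By the recursion, $z_{m+1}-z_m$ has the sign of $(\pi-4)m+\pi-3$, which is negative for $m\ge1$. Since $z_m\to1$ and $z_0=1$, we obtain
$$c_m\ge(1+\pi m)^{-1/2}\qquad(m\ge0).$$
In particular, $\kappa_d\le1+1/(\pi d)$.

Expanding $(1-w+w\cos^2\Phi)^m$ shows that $e_m(w)=Ec_J$ with $J\sim\mathrm{Bin}(m,w)$. By Jensen's inequality, $e_m(w)\ge(1+\pi mw)^{-1/2}$. Therefore
$$a_d(w)\ge\int_0^d(1+\pi wt)^{-1/2}\,\mathrm dt=\frac{2d}{1+\sqrt{1+\pi dw}}\ge\frac{d}{1+\sqrt{\pi dw/4}},$$
which is (A4). ∎

### B.4. Proof of Lemma A4

We have $h=(w-h)\sinh^2(\ell/4)\ge(w-h)\ell^2/16$. Hence
$$\varphi(t)\le h(1+t^2).\tag{A15}$$
The function $\psi(z)=1-\{\max(1-z,0)\}^d$ is concave and nondecreasing on $[0,\infty)$, with $\psi(0)=0$. Thus $\psi(z)/z$ is nonincreasing. Rescaling and integrating by parts give
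$$E\psi\{\tau^2(1+Z^2)\}\le\frac2\pi\int_0^\infty\frac{\psi(\tau^2t^2)}{t^2}\,\mathrm dt=\frac{4d\tau}{\pi}\int_0^1(1-t^2)^{d-1}\,\mathrm dt=\frac{4\beta_d\tau}{\pi}.\tag{A16}$$

Put $\gamma_j=\min(1,\tau^2/h_j)$, with $\gamma_j=1$ if $h_j=0$. By (A15), $\gamma_j\varphi_j(t)\le\min\{1,\tau^2(1+t^2)\}$. A product of numbers in $[0,1]$ is 1-Lipschitz in each factor, so
$$1-\prod_{j\in S}\{1-\varphi_j(Z)\}\le\psi\{\tau^2(1+Z^2)\}+\sum_{j\in S}(1-\gamma_j)\varphi_j(Z).$$
The $j$th summand has expectation $(1-\gamma_j)\delta_j$. If $\gamma_j<1$, then
$$(1-\gamma_j)^2\delta_j^2\le(1-\gamma_j)\delta_j^2=\delta_j^2-\tau^2w_j\le\tau^2\lambda.$$
Taking expectations and using (A1) and (A16) gives $G(S)\le\tau U$.

If $w_j\ge w_*$ on $S$, then $h_j=\delta_j^2/w_j\le\tau^2(1+\lambda/w_*)$. Now (A1), (A15) and (A16), with $\tau\sqrt{1+\lambda/w_*}$ in place of $\tau$, give $G(S)\le\tau U'$. ∎
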